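# Matching Pursuit of Gaussian Signals: Shannon's Bound and the Dictionary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compute the asymptotic behavior of a matching pursuit in the multiscale Gabor dictionary of Mallat and Zhang. The signal is a stationary or locally stationary Gaussian process of $N$ samples, whose covariance is bounded above and below. For each fixed $\rho$, as $N\to\infty$, the error per sample after $\rho N/\log\log N$ iterations tends to Shannon's distortion-rate function at $\rho$ nats per sample. The pursuit thus performs a reverse water-filling without knowing the spectrum. Once the water level is below the spectrum, the residue is close in mean square to a Gaussian white noise. Its correlation ratio is then equivalent to $\sqrt{2\log\log N/N}$, except on a vanishing fraction of the iterations. This identifies the dictionary noise observed by Mallat and Zhang, in the limit where $N$ tends to infinity first. We also prove that their time-frequency energy distribution converges weakly to the evolutionary spectrum. For white noise, the Shannon bound is reached in wavepacket dictionaries as well, whereas as many vectors of a best basis capture a vanishing fraction of the energy.

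## 1 Introduction

When a mason dresses a stone, the first blows remove what was peculiar to the block. The surface left by the last ones tells little about the stone and much about the chisel. Mallat and Zhang [13] observed a similar phenomenon when they introduced matching pursuits. The first iterations remove structures that are specific to the signal. The correlation between the residue and the dictionary then settles at a constant level, and the residue looks like a white noise that depends only upon the dictionary. They called it the dictionary noise, based their notion of coherent structure on it, and left its existence and properties open. Davis, Mallat and Avellaneda [6] studied it with a low-dimensional chaotic example, numerical experiments and a stochastic differential equation model. To our knowledge, its existence has not been proved for a time-frequency dictionary.

The level of this noise governs how fast the error decays, and hence whether a pursuit gives compact codes. General convergence theory does not determine it, and shows that a pursuit can be much slower than the best approximation [11]. The difficulty is that the same atoms are used at every iteration. The residue soon depends upon them in a complicated way, and its law is unknown.

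We solve this problem for long Gaussian signals. Let $Z$ be a Gaussian process of $N$ samples, with covariance bounded above and below, and with an evolutionary spectrum $S(u,\omega)$. Shannon's bound for coding $Z$ with $\rho$ nats per sample is the distortion $D(\rho)$ given by reverse water-filling at a level $\theta$:

$$\rho=\frac12\iint\log^+\frac{S}{\theta},\qquad D(\rho)=\iint\min(S,\theta). \tag{1}$$

Here $\iint$ is the mean over $[0,1]\times[-\pi,\pi]$. We prove that the residue of a pursuit in the discrete Gabor dictionary satisfies, for each fixed $\rho$,

$$\frac1N\|R^nZ\|^2\longrightarrow D(\rho)\qquad\text{for } n=\Big\lfloor\frac{\rho N}{\log\log N}\Big\rfloor . \tag{2}$$

These $n$ atoms and their coefficients can be coded with $\rho+o(1)$ nats per sample, so the greedy algorithm is an asymptotically optimal code. Section 2 isolates the dictionary properties that are needed. Section 3 proves (2) for all dictionaries that have them. A volume estimate bounds every coefficient from below, and these bounds already add up to the signal energy. Energy conservation then forces equality.

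Section 4 derives the law of the residue, which is asymptotically Gaussian with spectrum $\min(S,\theta)$. When $\theta$ falls below the spectrum, the renormalized residue no longer depends upon $S$. This remains true if a sparse deterministic signal is added to $Z$. Section 5 computes how the energy of the selected atoms is distributed. Section 6 applies these results to the Gabor dictionary and to its time-frequency energy distribution. Section 7 compares the pursuit with the best basis algorithm of Coifman and Wickerhauser [3].

All limits are taken as $N\to\infty$ with $\rho$ fixed but arbitrary. We do not prove the ergodicity of a pursuit in a fixed dimension.

**Notations**

Signals belong to $\mathbb R^N$, and $N$ tends to infinity through powers of 2. Constants $C,c>0$ do not depend upon $N$. We write $o_P(N)$ for a quantity whose ratio to $N$ tends to zero in probability. The operator norm of a matrix is $\|A\|$ and its Hilbert–Schmidt norm is $\|A\|_2$. The standard Gaussian white noise is $W$, and the width of a bounded set is

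$$w(\mathcal Y)=\mathbb E\sup_{y\in\mathcal Y}\langle W,y\rangle .$$

We use the following classical inequalities. The first four can be found in [1].

- *Urysohn.* A compact convex set has a volume at most that of the ball of the same width.
- *Sudakov.* A set of width $w$ is covered by at most $\exp(Cw^2/r^2)$ balls of radius $r$.
- *Sudakov–Fernique.* For any matrix $A$, $w(A\mathcal Y)\le\|A\|\,w(\mathcal Y)$.
- *Concentration.* A $q$-Lipschitz function of $W$ exceeds its mean by $x$ with probability at most $e^{-x^2/2q^2}$.
- *Talagrand* [19]. A random vector whose law has relative entropy $H$ with respect to $\mathcal N(0,\Delta)$ can be coupled with a $\mathcal N(0,\Delta)$ vector so that their mean square distance is at most $2\|\Delta\|H$.
- *Royen* [17]. For closed symmetric convex sets $\Omega_i$, $\mathbb P(W\in\bigcap_i\Omega_i)\ge\prod_i\mathbb P(W\in\Omega_i)$.

## 2 Multiscale Dictionaries

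A time-frequency dictionary contains about $N$ essentially different atoms at each scale, and atoms of distant scales are weakly correlated. This section formalizes these properties and specifies the signals that we decompose.

A dictionary $\mathcal D$ is a set of unit vectors of $\mathbb R^N$. Let $K\to\infty$ be an integer, and let $L\sim\log K$ with $L=o(N)$. We say that $\mathcal D$ is *multiscale* if it satisfies three conditions.

**(D1)** $\mathcal D$ is the union of $M\le NK^{1+o(1)}$ cells $\mathcal C$, with $\max_{\mathcal C}\mathbb E\sup_{g\in\mathcal C}\langle W,g\rangle^2=o(L)$.

**(D2)** $\mathcal D$ contains finite families $\mathcal F_1,\dots,\mathcal F_K$ such that the operators

$$T_j=\frac N{|\mathcal F_j|}\sum_{g\in\mathcal F_j}gg^T,\qquad T=\frac1K\sum_{j=1}^KT_j$$

satisfy $\|T_j\|\le C$ and $\|T-I\|_2^2=o(N)$.

**(D3)** The coherences $\mu_{ij}=\max\{|\langle g,g'\rangle|:g\in\mathcal F_i,\ g'\in\mathcal F_j\}$ satisfy $\sum_{i,j}\mu_{ij}\le K^{1+o(1)}$.

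For Gabor and wavepacket dictionaries, we shall see that $L=\log\log N$. Let $\mathcal F$ be the union of the $\mathcal F_j$. We denote by $\operatorname{Av}$ the average obtained by choosing $j$ uniformly, and then $g$ uniformly in $\mathcal F_j$. If $\|A\|\le C$, then (D2) gives

$$\operatorname{Av}\langle Ag,g\rangle=\frac1N\operatorname{tr}(AT)=\frac1N\operatorname{tr}A+o(1). \tag{3}$$

A pursuit of $X$ starts from $R^0X=X$, selects atoms $g_k\in\mathcal D$ with a measurable choice function, and sets

$$c_k=\langle R^kX,g_k\rangle,\qquad R^{k+1}X=R^kX-c_kg_k .$$

We suppose throughout that

$$|c_k|\ge\max_{g\in\mathcal F}|\langle R^kX,g\rangle| . \tag{4}$$

This holds for the exact pursuit. It also holds for the two-stage search of [13, section 4], if the sub-dictionary of the first stage contains $\mathcal F$. Energy is conserved:

$$\|X\|^2=\sum_{k<n}c_k^2+\|R^nX\|^2. \tag{5}$$

Let $Z$ be a centered Gaussian vector of covariance $\Sigma$. We say that $Z$ is *admissible* if $cI\le\Sigma\le CI$, if the empirical distribution of the eigenvalues $\sigma_i$ of $\Sigma$ converges weakly to a law $\nu$, and if most atoms are approximate eigenvectors:

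$$\operatorname{Av}\ \inf_{\sigma\in\mathbb R}\|\Sigma g-\sigma g\|^2\longrightarrow0. \tag{6}$$

White noise is always admissible.

A deterministic signal $f$ is called *sparse* if $\|f\|^2=O(N)$ and

$$f=\sum_{i<m}a_ih_i+f',\quad h_i\in\mathcal D,\quad m=o(N/L),\quad \sum a_i^2=O(N),\quad\|f'\|^2=o(N).$$

We decompose $X=f+Z$. When $f\ne0$, we also impose the usual optimality condition, with a factor $\alpha>0$ independent of $N$:

$$|c_k|\ge\alpha\sup_{g\in\mathcal D}|\langle R^kX,g\rangle|. \tag{7}$$

For $\rho>0$, the water level $\theta(\rho)$ and the distortion $D(\rho)$ are defined [4] by

$$\rho=\frac12\int\log^+\frac{\sigma}{\theta(\rho)}\,d\nu(\sigma),\qquad D(\rho)=\int\min(\sigma,\theta(\rho))\,d\nu(\sigma). \tag{8}$$

Both are continuous and strictly decreasing, and extend continuously to $\rho=0$. Since $d\rho=-\nu(\theta,\infty)\,d\theta/2\theta$,

$$D(\rho)=2\int_\rho^\infty\theta(x)\,dx. \tag{9}$$

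We write $n_\rho=\lfloor\rho N/L\rfloor$ and $\Delta_\rho=\min(\Sigma,\theta(\rho))$, where the minimum acts on the eigenvalues.

## 3 Matching Pursuit and Reverse Water-Filling

This section computes the error and the coefficients of a pursuit, and compares it with other expansions. For a fixed constant $B$, let

$$\mathcal Y_n=\Big\{\sum_{k<n}a_kh_k:\ h_k\in\mathcal D,\ \sum a_k^2\le BN\Big\}.$$

We take $B$ large enough that $\|X\|^2\le BN$ with probability $1-O(e^{-cN})$. On this event, (5) shows that $X-R^kX\in\mathcal Y_n$ for all $k\le n$.

**Theorem 1** *Let $\mathcal D$ be multiscale, $Z$ admissible, $f$ sparse and $X=f+Z$. Suppose that the pursuit satisfies (4), and also (7) if $f\neq0$. For each $\rho>0$, we have in probability and in mean*

$$\frac1N\|R^{n_\rho}X\|^2\to D(\rho),\qquad \frac1N\sum_{k\ge n_\rho}\big|c_k^2-2L\,\theta(kL/N)\big|\to0. \tag{10}$$

*If $f=0$, this also holds for $\rho=0$. No expansion in $\mathcal Y_{n_\rho}$ is asymptotically better:*

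$$\liminf_{N\to\infty}\frac1N\,\mathbb E\inf_{y\in\mathcal Y_{n_\rho}}\|X-y\|^2\ge D(\rho). \tag{11}$$

Lower bounds such as (11) were derived from rate-distortion theory by Fletcher, Rangan, Goyal and Ramchandran [7]. The new point is that a pursuit attains them in a fixed, structured dictionary.

Greedy encoders are known to reach the white Gaussian bound with other codebooks. Jeong and Kim [9] optimize over dictionaries of exponential size. Sparse regression codes [15] [20] use random dictionaries, with an independent section for each iteration in [20]. No and Weissman [14] apply a new random rotation at each iteration. The randomization in [14] and [20] covers non-Gaussian sources, but guarantees only the distortion of a white source of the same variance. In Theorem 1 only the signal is random, and the pursuit adapts itself to the spectrum.

The first lemma counts the possible outputs of a pursuit.

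**Lemma 1** *If $\rho>0$ and $n\sim\rho N/L$, then $\mathcal Y_n$ is the union of at most $e^{\rho N+o(N)}$ sets whose widths are uniformly $o(N)$. It lies within a distance $o(\sqrt N)$ of a set of at most $e^{\rho N+o(N)}$ points.*

Proof: we group the expansions according to the unordered list of cells $\mathcal C_0,\dots,\mathcal C_{n-1}$ that contain their atoms. The number of lists is at most

$$\binom{M+n}{n}\le\Big(\frac{e(M+n)}n\Big)^n\le e^{nL(1+o(1))}.$$

By the Cauchy–Schwarz inequality and (D1), each group has a width at most

$$\sqrt{BN}\Big(\sum_{k<n}\mathbb E\sup_{g\in\mathcal C_k}\langle W,g\rangle^2\Big)^{1/2}\le\epsilon_NN,\qquad\epsilon_N\to0.$$

Sudakov's inequality with $r^2=\epsilon_NN$ gives the last assertion. □

A pursuit is slow only when its residue is poorly correlated with all atoms. For $\theta>0$, let

$$\mathcal B_\theta=\{r:\ \|r\|^2\le BN,\ \ \langle r,g\rangle^2\le2L\theta\ \text{ for all }g\in\mathcal F\}.$$

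The next lemma shows that there are few such residues. Its constant is essential.

**Lemma 2** *Suppose that $\nu(\{\theta\})=0$. Let $P$ be the spectral projector of $\Sigma$ on $(\theta,\infty)$ and $d$ its rank. Then*

$$w(P\mathcal B_\theta)\le d\sqrt\theta+o(N).$$

The proof is in Appendix A. Together, these lemmas bound every coefficient from below.

**Lemma 3** *Let $\rho>0$ and $0<\theta<\theta(\rho)$. With probability $1-O(e^{-cN})$, we have $c_k^2>2L\theta$ for all $k\le n_\rho$.*

Proof: by increasing $\theta$ slightly, we can suppose that $\nu(\{\theta\})=0$. Let $P$ and $d$ be as in Lemma 2. Then $d/N\to\nu(\theta,\infty)>0$, and

$$\frac1{2N}\sum_{\sigma_i>\theta}\log\frac{\sigma_i}{\theta}\longrightarrow\rho'>\rho .$$

Suppose that $\|X\|^2\le BN$ and $c_k^2\le2L\theta$ for some $k\le n_\rho$. By (4) and (5), $R^kX\in\mathcal B_\theta$. Hence

$$PZ\in P(\mathcal Y+\mathcal B_\theta-f) \tag{12}$$

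for one of the sets $\mathcal Y$ of Lemma 1. Widths are additive and invariant by translation, so the set in (12) has a width at most $d\sqrt\theta+o(N)$. The unit ball of $\mathbb R^d$ has a width equivalent to $\sqrt d$ and a volume at most $(2\pi e/d)^{d/2}$. By Urysohn's inequality in the range of $P$, the closed convex hull of the set in (12) has a volume at most $(2\pi e\theta)^{d/2}e^{o(N)}$.

Fix $0<\epsilon<\rho'-\rho$. Outside an event of probability $O(e^{-cN})$, the chi-square variable $\|\Sigma^{-1/2}PZ\|^2$ is at least $d-2\epsilon N$. The density of $PZ$ at the point $PZ$ is then at most

$$e^{\epsilon N}\prod_{\sigma_i>\theta}(2\pi e\sigma_i)^{-1/2}.$$

We multiply this density by the volume and sum over the sets $\mathcal Y$. The probability that (12) holds for some $\mathcal Y$ is at most $O(e^{-cN})+e^{(\rho-\rho'+\epsilon+o(1))N}$. □

The sparse component is removed in a negligible number of iterations. The argument is a quantitative form of Jones's convergence proof [10].

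**Lemma 4** *There is a deterministic $k_0=o(N/L)$ such that $\|R^{k_0}X\|^2\le ND(0)+o_P(N)$. If $f=0$, one can take $k_0=0$.*

Proof: we have $\|Z\|^2=ND(0)+o_P(N)$, which settles the case $f=0$. Otherwise, choose $k_0=o(N/L)$ with $k_0/(m+1)\to\infty$, and suppose that $\|X\|^2\le BN$. Since $\sum c_k^2\le BN$ and $\sum_{k<k_0}(m+k+1)^{-1}\to\infty$, some $k<k_0$ satisfies $(m+k+1)c_k^2=o(N)$.

The vector $R^kX-Z-f'$ is a combination of $m+k$ atoms whose coefficients have an absolute sum at most $C\sqrt{(m+k)N}$. By (7), its inner product with $R^kX$ is $o(N)$. Hence

$$\|R^kX\|^2\le\|R^kX\|\,\|Z+f'\|+o(N).$$

It follows that $\|R^{k_0}X\|^2\le\|R^kX\|^2\le\|Z+f'\|^2+o(N)$. □

We now prove Theorem 1. Let $e_k=2L\theta(kL/N)$. Since $\theta$ is monotone and $L/N\to0$, equation (9) gives

$$\frac1N\sum_{k\ge k_0}e_k\to D(0),\qquad\frac1N\sum_{k\ge n_\rho}e_k\to D(\rho). \tag{13}$$

We apply Lemma 3 at the points of a fine finite partition of an interval $[0,\bar\rho]$, and bound the terms beyond $n_{\bar\rho}$ with (13). Since $\theta$ is continuous and $D(\bar\rho)\to0$ as $\bar\rho\to\infty$, we obtain $\sum_k(e_k-c_k^2)_+=o_P(N)$. On the other hand, (5) and Lemma 4 give $\sum_{k\ge k_0}c_k^2\le ND(0)+o_P(N)$. Therefore

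$$\sum_{k\ge k_0}|c_k^2-e_k|=\sum_{k\ge k_0}(c_k^2-e_k)+2\sum_{k\ge k_0}(e_k-c_k^2)_+=o_P(N).$$

The first limit of (10) then follows from (13) and

$$\sum_{k\ge n_\rho}c_k^2\le\|R^{n_\rho}X\|^2=\|R^{k_0}X\|^2-\sum_{k_0\le k<n_\rho}c_k^2 .$$

Both limits hold in mean because $\|X\|^2/N$ is uniformly integrable. Finally, (11) follows from the last assertion of Lemma 1 and Shannon's converse bound, which is included in Lemma 5 of Appendix B. □

## 4 Dictionary Noise and Coherent Structures

Mallat and Zhang measure the coherence of a residue by its correlation ratio

$$\tilde\lambda(R^kX)=\frac{|c_k|}{\|R^kX\|},$$

which we set to zero if the residue vanishes. This section computes this ratio and the law of the residue. Let $\sigma_-$ be the lowest point of the support of $\nu$, and

$$\rho_*=\frac12\int\log\frac{\sigma}{\sigma_-}\,d\nu(\sigma).$$

For $\rho<\rho_*$ we have $\theta(\rho)>D(\rho)$. For $\rho\ge\rho_*$ we have $\theta(\rho)=D(\rho)=\sigma_-e^{-2(\rho-\rho_*)}$.

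**Theorem 2** *Under the hypotheses of Theorem 1, the following holds.*

*(i) For $0<\rho<\rho'$, and also for $\rho=0$ if $f=0$,*

$$\frac LN\sum_{n_\rho\le k<n_{\rho'}}\mathbb E\,\Big|\frac N{2L}\tilde\lambda^2(R^kX)-\frac{\theta(kL/N)}{D(kL/N)}\Big|\longrightarrow0. \tag{14}$$

*(ii) For $\rho>0$, the residue can be coupled with a vector $G$ of law $\mathcal N(0,\Delta_\rho)$ so that*

$$\mathbb E\|R^{n_\rho}X-G\|^2=o(N).$$

*If $\rho\ge\rho_*$, one can replace $\Delta_\rho$ by $\theta(\rho)I$.*

*(iii) Let $0<\rho_1<\dots<\rho_q$ with $\rho_1\ge\rho_*$, and let $(v_t)_{t<N}$ be a deterministic orthonormal basis. The empirical distribution over $t$ of the vectors $(\langle R^{n_{\rho_l}}X,v_t\rangle)_{l\le q}$ converges weakly, in probability, to the law of $(b(\theta(\rho_l)))_{l\le q}$, where $b$ is a standard Brownian motion.*

The proof is in Appendix B. Part (ii) relies on the principle that an optimal quantizer has a nearly Gaussian error, which Zamir and Feder [21] established for lattices.

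A pursuit thus has three phases. It first removes the sparse signal, in $o(N/L)$ iterations. During the next $\rho_*N/L$ iterations, it removes the part of the spectrum that exceeds $\sigma_-$, and the limiting correlation ratio is larger than for white noise. These two phases extract the coherent structures. In the third phase, the limits of the renormalized residue depend neither upon $f$ nor upon $\Sigma$. This is the dictionary noise. Except for $o(N/L)$ indexes $k$ in any fixed range of this phase,

$$\mathbb E\,\tilde\lambda(R^kX)\sim\sqrt{2L/N}. \tag{15}$$

By (iii), a typical renormalized coordinate has the limiting finite-dimensional laws of $x(\rho)=b(\theta(\rho))/\sqrt{\theta(\rho)}$. This is the stationary Ornstein–Uhlenbeck process of covariance $e^{-|\rho-\rho'|}$. A Langevin description of this kind was proposed as a model in [6].

## 5 Energy of the Selected Atoms

The energy distribution of [13] discards the cross terms between the selected atoms, and keeps the operator $\sum_kc_k^2\,g_kg_k^T$. Energy conservation controls only its trace. The following theorem determines its weak limit.

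**Theorem 3** *Under the hypotheses of Theorem 1 with $f=0$, let $A$ be a deterministic symmetric matrix with $\|A\|\le C$. For $0<\rho\le\infty$,*

$$\sum_{k<n_\rho}c_k^2\langle Ag_k,g_k\rangle=\operatorname{tr}\big(A(\Sigma-\Delta_\rho)\big)+o_P(N), \tag{16}$$

*with the conventions $n_\infty=\infty$, $\theta(\infty)=0$ and $\Delta_\infty=0$.*

Appendix C gives the proof. The selected atoms therefore carry the part of the covariance that lies above the water level.

## 6 Matching Pursuit in Gabor Dictionaries

We now consider the real discrete Gabor dictionary of [13, section 6]. For $1\le s\le N$, let $\varphi_s$ be the Gaussian $e^{-\pi t^2/s^2}$, sampled at the integers, periodized over $N$ points and normalized. The dictionary consists of the Diracs and of the normalizations of all non-zero signals

$$\varphi_s(t-p)\cos(\xi t+\phi)\quad\text{and}\quad\cos(\xi t+\phi),\qquad p\in\mathbb Z,\ \ \xi\in\tfrac{2\pi}N\mathbb Z,\ \ \phi\in\mathbb R. \tag{17}$$

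The search sub-dictionary $\mathcal D_\alpha$ of [13] contains the atoms with $s=2^j\in(1,N)$, $p\in\frac s2\mathbb Z$ and $\xi\in\frac\pi s\mathbb Z$.

A *test symbol* is a function $\chi(u,\omega)=\sum_lr_l(u)e^{il\omega}$, where the $r_l=r_{-l}$ are real and continuous on $[0,1]$, and only finitely many are non-zero. It defines the band matrix

$$A_\chi(t,t')=r_{t-t'}\Big(\frac{t+t'}{2N}\Big),\qquad0\le t,t'<N.$$

We say that $Z$ has the *evolutionary spectrum* $S$ if for each $\epsilon>0$ there is a test symbol such that

$$\iint(S-\chi)^2\le\epsilon,\qquad\limsup_{N\to\infty}\frac1N\|\Sigma-A_\chi\|_2^2\le\epsilon. \tag{18}$$

A stationary process with a bounded spectral density satisfies (18), by truncation of the Fourier series of this density. So does a locally stationary process [5] obtained by filtering a white noise with coefficients $h_l(t/N)$, if the $h_l$ are continuous and $\sum_l\sup|h_l|<\infty$.

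For $t\in\frac12\mathbb Z$, the discrete Wigner distribution of an atom and the energy distribution of a pursuit are

$$Vg(t,\omega)=\frac1{2\pi}\sum_{\substack{0\le t',t''<N\\ t'+t''=2t}}g(t')g(t'')e^{-i\omega(t'-t'')},\qquad E_nZ=\sum_{k<n}c_k^2\,Vg_k .$$

**Theorem 4** *The Gabor dictionary is multiscale with $L=\log\log N$, for a family $\mathcal F\subset\mathcal D_\alpha$ of $O(N\log N)$ atoms. A centered Gaussian process with $cI\le\Sigma\le CI$ and an evolutionary spectrum $S$ is admissible, and (8) reduces to (1). Theorems 1 to 3 therefore apply. Moreover, for a pursuit of $Z$ satisfying (4), any test symbol $\chi$ and $0<\rho\le\infty$, we have in probability*

$$\frac1N\sum_t\int_{-\pi}^\pi\chi(t/N,\omega)\,E_{n_\rho}Z(t,\omega)\,d\omega\longrightarrow\iint\chi\,(S-\theta(\rho))_+ . \tag{19}$$

The proof is in Appendix D. With $\rho=\infty$, equation (19) shows that the energy distribution of a single realization converges weakly to $S$. This distribution does not have exact marginals [13], but for these processes its marginals are asymptotically correct.

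Theorem 4 does not follow from the worst-case decay bound of [13, Lemma 2]. The exponential sums of a Rudin–Shapiro sequence [18] over any interval of length $\ell$ are $O(\sqrt\ell)$. The summation by parts of Appendix D shows that its correlation ratio is $O(N^{-1/2})$, which is of smaller order than (15). Lemma 3 shows that the pursuit avoids such residues.

The dictionary noise was found numerically to be white but not Gaussian [13]. This is compatible with Theorem 2. Its correlation ratio is $\sqrt{2\log\log N/N}$, whereas a Gaussian white noise reaches $\sqrt{2\log N/N}$ with the Diracs alone. The two differ in their largest coefficients, although they are close in mean square. Our formulas give only the leading order, which is approached slowly. For $N=5762$, (15) gives $0.027$, and the value measured in [13] is $0.0506$.

Theorem 4 also yields an explicit code. We run $n=n_\rho$ iterations of the exact pursuit of $Z$ in $\mathcal F$. We round each $c_k$ up or down to an integer $\hat c_k$, so that $(\hat c_k-c_k)g_k$ has a non-positive inner product with the accumulated rounding error. The total rounding error then has an energy at most $n=o(N)$. We send the sorted list of atoms, and then the integers in the same order. If $\|Z\|^2>BN$, we send a symbol that is decoded as zero.

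As in Lemma 1, there are at most $e^{\rho N+o(N)}$ lists. Since $\sum|\hat c_k|=O(n\sqrt L)$, there are $e^{O(n\log L)}=e^{o(N)}$ integer sequences. This code has a rate at most $\rho+o(1)$ and a distortion $D(\rho)+o(1)$. Other efficient codes reach the Gaussian bound, such as polar lattices [12], which are designed for that purpose. Here the encoder is an ordinary pursuit, and it needs to know only an upper bound on the signal power.

## 7 Wavepacket Dictionaries and Best Bases

A periodic wavepacket dictionary is built from an orthogonal pair of real filters. It is the union of one orthonormal basis for each depth $0\le j\le\log_2N$ of a binary tree. Every pruning of this tree gives an orthonormal basis, and the algorithm of [3] selects one of them. We compare this global choice with the greedy one.

**Theorem 5** *Suppose that the two filters are fixed and finite, and that each has at least two non-zero coefficients. The wavepacket dictionary is then multiscale with $L=\log\log N$ and $\mathcal F=\mathcal D$. Theorems 1 to 3 apply with $Z=W$, and in particular the exact pursuit satisfies*

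$$\frac1N\|R^{n_\rho}W\|^2\to e^{-2\rho}$$

*in probability. If $n=o(N)$, the largest energy of $W$ carried by $n$ vectors of a single wavepacket basis is $o_P(N)$.*

Appendix E gives the proof. A pursuit captures any fixed fraction $\beta<1$ of the energy of white noise with $O(N/\log\log N)$ wavepackets. A best basis needs a number of vectors of order $N$, whatever cost function is used to select it.

## 8 Conclusion

For long Gaussian signals with a bounded, non-degenerate covariance and an evolutionary spectrum, a matching pursuit in the Gabor dictionary performs a reverse water-filling. The selected atoms carry the spectrum above the water level and the residue carries the rest. The resulting code reaches Shannon's bound. When the level is below the whole spectrum, the residue is a dictionary noise whose correlation ratio depends only upon the redundancy of the dictionary and the signal size.

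Three cases are not covered: non-Gaussian sources, dictionaries of bounded redundancy such as the Dirac–Fourier dictionary, and the limit $n\to\infty$ in a fixed dimension. Our proof requires that the volume bound account for all of the energy, and these cases appear to need a different argument.

## Appendix A: *Proof of Lemma 2*

We expand $PW$ over $\mathcal F$ with coefficients of small absolute sum, by thresholding at each scale and averaging over the scales. This is reminiscent of the averaging over translations of Coifman and Donoho [2].

Let $\kappa_g=\|Pg\|$. We first prove that

$$\operatorname{Av}\kappa_g=d/N+o(1). \tag{20}$$

Let $\sigma_g$ achieve the infimum in (6), and let $P'$ be the spectral projector of $\Sigma$ on $[\theta-\epsilon,\theta+\epsilon]$. The quantity $\|P'g\|+\epsilon^{-1}\|\Sigma g-\sigma_gg\|$ bounds $\|Pg\|$ if $\sigma_g\le\theta$, and bounds $\|g-Pg\|$ otherwise. In both cases it bounds $\kappa_g-\kappa_g^2$. By (3) and (6),

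$$\limsup\operatorname{Av}(\kappa_g-\kappa_g^2)\le\nu([\theta-\epsilon,\theta+\epsilon])^{1/2}.$$

The right side tends to zero with $\epsilon$, and $\operatorname{Av}\kappa_g^2=d/N+o(1)$ by (3). This proves (20).

Fix $0<\beta<1$ and $\delta>0$. Let $z$ be a standard Gaussian variable, $\tau=\sqrt{2\beta L}$, and

$$\eta(x)=\frac{\operatorname{sign}(x)\,1_{|x|>\tau}}{m_\tau},\qquad m_\tau=\mathbb E\,|z|1_{|z|>\tau}=\sqrt{2/\pi}\;e^{-\beta L}.$$

Since $\mathbb P(|z|>\tau)\le m_\tau/\tau$, we have for large $N$

$$\mathbb E\,z\eta(z)=1,\qquad\mathbb E|\eta(z)|\le1/\tau,\qquad\mathbb E\,\eta(z)^2\le e^{\beta L}.$$

The function $\psi(x)=\eta(x)-x$ is orthogonal to the Hermite polynomials of degrees 0 and 1, and $\mathbb E\psi(z)^2\le e^{\beta L}$. If $z,z'$ are jointly Gaussian and standard, with correlation $\gamma$, the Hermite expansion of $\psi$ thus gives

$$|\mathbb E\,\psi(z)\psi(z')|\le\gamma^2e^{\beta L}. \tag{21}$$

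For $\kappa_g\ge\delta$, let $z_g=\langle PW,g\rangle/\kappa_g$. Define

$$Y=N\operatorname{Av}\big[1_{\kappa_g\ge\delta}\,\kappa_g\eta(z_g)\,g\big],\qquad U=N\operatorname{Av}\big[1_{\kappa_g\ge\delta}\,\kappa_g\psi(z_g)\,g\big],$$

and $T'=N\operatorname{Av}[1_{\kappa_g<\delta}\,gg^T]$. Then

$$PW-Y=(I-T)PW+T'PW-U.$$

The first term has a mean energy $o(N)$ by (D2). Since $0\le T'\le T$, the second has a mean energy at most $C\operatorname{tr}(PT'P)\le C\delta^2N$. The correlation of $z_g$ and $z_{g'}$ is $\langle Pg,g'\rangle/\kappa_g\kappa_{g'}$, so (21) and (D3) give

$$\begin{aligned}\mathbb E\|U\|^2&\le\frac{e^{\beta L}N^2}{\delta^2}\operatorname{Av}_g\operatorname{Av}_{g'}\big[\langle Pg,g'\rangle^2|\langle g,g'\rangle|\big]\\&\le\frac{e^{\beta L}}{\delta^2K^2}\sum_{i,j}\mu_{ij}\operatorname{tr}(PT_iPT_j)\le\frac{CN}{\delta^2}K^{\beta-1+o(1)}=o(N).\end{aligned}$$

Hence $\mathbb E\|PW-Y\|\le(C\delta+o(1))\sqrt N$. For every $r\in\mathcal B_\theta$,

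$$\langle PW,r\rangle\le N\sqrt{2L\theta}\,\operatorname{Av}\big[1_{\kappa_g\ge\delta}\,\kappa_g|\eta(z_g)|\big]+\sqrt{BN}\,\|PW-Y\|.$$

Taking expectations and using (20), we obtain

$$w(P\mathcal B_\theta)\le d\sqrt{\theta/\beta}+C\delta N+o(N).$$

We finally let $\beta\to1$ and $\delta\to0$. □

## Appendix B: *Proof of Theorem 2*

We begin with Shannon's converse bound and its case of near equality.

**Lemma 5** *Let $Z$ be admissible and $\rho>0$. Let $J$ be a function of $Z$ with at most $e^{\rho N+o(N)}$ values, and let $Y$ be a function of $J$. Then $\mathbb E\|Z-Y\|^2\ge ND(\rho)-o(N)$. If $\mathbb E\|Z-Y\|^2\le ND(\rho)+o(N)$, there is a vector $G$ of law $\mathcal N(0,\Delta_\rho)$, independent of $J$, such that $\mathbb E\|Z-Y-G\|^2=o(N)$.*

Proof: we work in an eigenbasis of $\Sigma$. Let $\theta=\theta(\rho)$ and

$$\delta_i=\min(\sigma_i,\theta),\quad d_i=\mathbb E(Z_i-Y_i)^2,\quad m_i=\min(d_i,\sigma_i),\quad x_i=m_i/\delta_i .$$

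Let $h$ denote differential entropy. Since $h(Z_i|J)\le\frac12\log(2\pi e\,m_i)$,

$$\frac12\sum_i\log\frac{\sigma_i}{m_i}\le h(Z)-h(Z|J)\le\rho N+o(N)=\frac12\sum_i\log\frac{\sigma_i}{\delta_i}+o(N). \tag{22}$$

Hence $\sum\log x_i\ge-o(N)$. Now

$$d_i-\delta_i-\theta\log x_i=(d_i-m_i)+\delta_i(x_i-1-\log x_i)+(\theta-\delta_i)\log\frac1{x_i}. \tag{23}$$

The three terms on the right are non-negative, because $x_i\le1$ whenever $\delta_i<\theta$. Since $\sum\delta_i=ND(\rho)+o(N)$, summing (23) proves the first assertion.

Under the additional hypothesis, each of the three sums is $o(N)$. The $\delta_i$ are bounded below and the $x_i$ are bounded above, so $\sum(x_i-1)^2=o(N)$. It follows that $\sum|d_i-\delta_i|=o(N)$. The relative entropy of the law of $Z-Y$ given $J$, with respect to $\mathcal N(0,\Delta_\rho)$, has the mean value

$$h(Z)-h(Z|J)-\frac12\sum_i\log\frac{\sigma_i}{\delta_i}+\frac12\sum_i\Big(\frac{d_i}{\delta_i}-1\Big).$$

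By (22), this is $o(N)$. We apply Talagrand's inequality for each value of $J$. The conditional law of the resulting vector $G$ does not depend upon $J$. □

**Lemma 6** *Let $0<\rho_1<\dots<\rho_l$, $r_0=X$ and $r_i=R^{n_{\rho_i}}X$. There are random vectors $y_0,\dots,y_{l-1}$, and a vector $G$ of law $\mathcal N(0,\Delta_{\rho_l})$ independent of them, such that*

$$\mathbb E\|r_l-G\|^2+\sum_{i<l}\mathbb E\|r_i-r_{i+1}-y_i\|^2=o(N).$$

*If $\rho_l\ge\rho_*$, one can replace $\Delta_{\rho_l}$ by $\theta(\rho_l)I$.*

Proof: let $\rho_0=0$. If $\|X\|^2\le BN$, Lemma 1 approximates $r_i-r_{i+1}$ within $o(\sqrt N)$ by a point $y_i$ of a fixed set of at most $e^{(\rho_{i+1}-\rho_i)N+o(N)}$ points. Otherwise we set $y_i=0$. The contribution of this event is negligible, since $\|r_i-r_{i+1}\|\le2\|X\|$. By (10), Lemma 5 applies to $J=(y_i)_{i<l}$ and $Y=\sum y_i-f$, and gives $G$.

If $\rho_l\ge\rho_*$, then $\operatorname{tr}(\theta(\rho_l)I-\Delta_{\rho_l})=o(N)$. We can thus replace $G$ by $\sqrt{\theta(\rho_l)}\,\Delta_{\rho_l}^{-1/2}G$. □

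Part (ii) of Theorem 2 is the case $l=1$.

Let us prove (iii). We write $\theta_l=\theta(\rho_l)$, $r_l(t)=\langle r_l,v_t\rangle$ and

$$\Phi_l(u_1,\dots,u_l)=\frac1N\sum_t\exp\Big(i\sum_{j=1}^{l-1}u_j\big(r_j(t)-r_{j+1}(t)\big)+iu_lr_l(t)\Big).$$

Replacing the vectors by their approximations of Lemma 6 changes $\Phi_l$ by $o_P(1)$. Given the $y_j$, the coordinates of $G$ are independent, of law $\mathcal N(0,\theta_l)$. Chebyshev's inequality therefore gives

$$\Phi_l(u_1,\dots,u_l)=\Phi_l(u_1,\dots,u_{l-1},0)\,e^{-\theta_lu_l^2/2}+o_P(1).$$

By definition, $\Phi_l(u_1,\dots,u_{l-1},u_{l-1})=\Phi_{l-1}(u_1,\dots,u_{l-1})$. An induction on $l$ then yields, in probability,

$$\Phi_q(u)\longrightarrow\exp\Big(-\frac12\sum_{j<q}(\theta_j-\theta_{j+1})u_j^2-\frac12\theta_qu_q^2\Big).$$

This is the joint characteristic function of the increments of $b$. Lévy's continuity theorem proves (iii).

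For (i), Theorem 1 and monotonicity show that $\|R^kX\|^2/N-D(kL/N)$ tends to zero in probability, uniformly for $n_\rho\le k\le n_{\rho'}$. With the second limit of (10), this proves that the sum in (14), taken without expectations, tends to zero in probability.

It remains to show that $\sum_{k<n_{\rho'}}\tilde\lambda^2(R^kX)$ is uniformly integrable. Lemma 3 at $\rho'+1$ and (5) give $\|R^{n_{\rho'}}X\|^2\ge cN$ with probability $1-O(e^{-cN})$. On this event the sum is at most $\|X\|^2/cN$, and it never exceeds $n_{\rho'}$. □

## Appendix C: *Proof of Theorem 3*

The largest dictionary coefficients of a Gaussian vector can be clipped by a correction of negligible energy. The method comes from discrepancy theory [8] [16].

**Lemma 7** *Fix $\theta>0$ and $0<\epsilon\le1$. Let $G$ have the law $\mathcal N(0,\Delta)$ with $\Delta\le\theta I$, and let $Q$ be deterministic and symmetric with $\|Q\|\le2$. There is a random vector $U$ such that $\mathbb E\|QG-U\|^2=o(N)$ and*

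$$|\langle U,g\rangle|\le\sqrt{2L\theta}\,(\|Qg\|+\epsilon)\qquad\text{for all }g\in\mathcal D.$$

Proof: write $QG=\sqrt\theta HW$ with $H=Q\Delta^{1/2}/\sqrt\theta$. Then $\|H\|\le2$ and $\|H^Tg\|\le\|Qg\|$. We divide each cell into $O(1/\epsilon)$ parts, on each of which $q-\epsilon/3\le\|Qg\|\le q$ for some $0<q\le3$.

The supremum of $|\langle HW,g\rangle|$ over one part is a $q$-Lipschitz function of $W$. Its mean is uniformly $o(\sqrt L)$, by (D1) and the Sudakov–Fernique inequality. For large $N$, it exceeds $\sqrt{2L}(q+2\epsilon/3)$ with probability at most

$$\exp\big(-L(1+\epsilon/3q)^2\big)\le e^{-(1+\epsilon/5)L}.$$

Each complementary event is a closed symmetric convex set. There are at most $NK^{1+o(1)}$ of them, so by Royen's inequality their intersection $\Omega$ has probability $e^{-o(N)}$. Talagrand's inequality, applied to the law of $W$ conditioned on $\Omega$, gives $\mathbb E\operatorname{dist}(W,\Omega)^2=o(N)$. We take $U=\sqrt\theta HW'$, where $W'$ is the point of $\Omega$ closest to $W$. □

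Let $0<\rho_1<\rho_2$ satisfy $\theta(\rho_1)<(1+\epsilon)^2\theta(\rho_2)$. Let $r_1,r_2$ be the corresponding residues and $y=r_1-r_2$. Lemma 6 shows that $\langle Qr_i,r_i\rangle=\operatorname{tr}(Q\Delta_{\rho_i})+o_P(N)$. Its independence statement gives $\langle Qy,r_2\rangle=o_P(N)$. Hence

$$\langle Qr_1,y\rangle=\langle Qr_1,r_1\rangle-\langle Qr_2,r_2\rangle-\langle Qy,r_2\rangle=\operatorname{tr}\big(Q(\Delta_{\rho_1}-\Delta_{\rho_2})\big)+o_P(N).$$

By Lemmas 6 and 7, replacing $Qr_1$ by $U$ changes the left side by $o_P(N)$. By Lemma 3, with probability tending to one, $\sqrt{2L\theta(\rho_1)}\le(1+\epsilon)|c_k|$ for all $k<n_{\rho_2}$. Expanding $y$ over its atoms gives

$$\operatorname{tr}\big(Q(\Delta_{\rho_1}-\Delta_{\rho_2})\big)\le(1+\epsilon)\sum_{n_{\rho_1}\le k<n_{\rho_2}}c_k^2(\|Qg_k\|+\epsilon)+o_P(N).$$

Now fix $0<\rho_0<\rho<\infty$. We add these inequalities over a finite partition of $[\rho_0,\rho]$, and use that $\epsilon$ is arbitrary. With sums over $n_{\rho_0}\le k<n_\rho$,

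$$\operatorname{tr}\big(Q(\Delta_{\rho_0}-\Delta_\rho)\big)\le\sum c_k^2\|Qg_k\|+o_P(N). \tag{24}$$

By Theorem 1, (24) is an equality for $Q=I$. We can suppose that $\|A\|\le1$, and take $Q=I+\tau A$ with $|\tau|\le1$. Since

$$\|Qg\|\le\tfrac12(1+\|Qg\|^2)\le1+\tau\langle Ag,g\rangle+\tau^2/2,$$

subtracting the equality for $Q=I$ yields

$$\tau\Big(\operatorname{tr}\big(A(\Delta_{\rho_0}-\Delta_\rho)\big)-\sum c_k^2\langle Ag_k,g_k\rangle\Big)\le C\tau^2N+o_P(N).$$

This holds for arbitrarily small $\tau$ of either sign, so the parenthesis is $o_P(N)$.

By Theorem 1, the ranges $[0,\rho_0]$ and $[\rho,\infty]$ contribute at most $N(D(0)-D(\rho_0))+o_P(N)$ and $ND(\rho)+o_P(N)$ to either side of (16). We conclude by letting $\rho_0\to0$, and $\rho\to\infty$ for the infinite sum. □

## Appendix D: *Proof of Theorem 4*

For time indexes, $|t|$ denotes here the distance from $t$ to $N\mathbb Z$. Uniformly for $1\le s\le N$, the positive even window $\varphi_s$ satisfies

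$$\varphi_s(t)+s|\varphi_s(t+1)-\varphi_s(t)|\le Cs^{-1/2}e^{-2|t|/s},\qquad\varphi_s(t)\ge cs^{-1/2}\ \text{ for }|t|\le s. \tag{25}$$

*Condition (D1).* For $s_0=2^j\le N$, $p_0\in s_0\mathbb Z$ and $\xi_0\in\frac\pi{s_0}\mathbb Z$, we define a cell as the set of atoms that can be written $\operatorname{Re}(e^{i\xi_0t}v(t))$ with

$$|v(t)|+s_0|v(t+1)-v(t)|\le C_0s_0^{-1/2}e^{-|t-p_0|/2s_0}. \tag{26}$$

There are $2N$ such cells for each $s_0$. Let us show that, for a large constant $C_0$, they contain all windowed atoms with $s_0\le s<2s_0$.

Write $\xi=\xi_1+\zeta$ modulo $2\pi$, with $\xi_1\in\{0,\pi\}$ and $\zeta\in[-\pi/2,\pi/2]$. The atom equals

$$e^{i\xi_1t}\varphi_s(t-p)\big(x\cos\zeta(t-p)+y\sin\zeta(t-p)\big),$$

with $y=0$ if $\zeta=0$. The windowed cosine and sine are orthogonal by parity. By (25), their norms are at least $c$ and $c\min(1,s|\zeta|)$. Hence $|x|\le C$ and $|y|\min(1,s|\zeta|)\le C$. We choose $p_0$ closest to $p$. If $s|\zeta|\ge1$, the amplitude is bounded, and (26) holds with $\xi_0$ closest to $\xi$. If $s|\zeta|<1$, it holds with $\xi_0=\xi_1$, because $|y\zeta|\le C/s$.

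We cut one period into blocks $p_0+ls_0+[0,s_0)$, indexed by the integers $l$ closest to zero. Let $M_l$ be the largest modulus of the partial sums of $W(t)e^{i\xi_0t}$ along block $l$. Doob's inequality gives $\mathbb EM_l^2\le4s_0$. A summation by parts in each block shows that all atoms of the cell satisfy

$$|\langle W,g\rangle|\le Cs_0^{-1/2}\sum_le^{-|l|/2}M_l .$$

Hence $\mathbb E\sup\langle W,g\rangle^2\le C$. We add one cell for each Dirac, and one for the sinusoids of each frequency, which lie in a plane. This gives $M=O(N\log N)$.

*Condition (D2).* We use the scales $s=2^j\in[N^{1/4},N^{1/2}]$. Their number is $K\sim\frac14\log_2N$, so $\log K\sim\log\log N$ and $M=O(NK)$. At the scale $s$, consider the $8N$ vectors

$$h(t)=\sqrt2\,\varphi_s(t-p)\cos(\xi t+\phi),\qquad p\in\tfrac s2\mathbb Z,\quad\xi\in\tfrac\pi s\mathbb Z,\quad\phi\in\{0,\pi/2\},$$

with $p$ modulo $N$ and $\xi$ modulo $2\pi$. Summing over $\phi$ and $\xi$ shows that $T_j^0=\frac18\sum hh^T$ has the entries

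$$T_j^0(t,t')=\frac s2\,1_{t-t'\in2s\mathbb Z}\sum_p\varphi_s(t-p)\varphi_s(t'-p)\le C\,1_{t-t'\in2s\mathbb Z}\,e^{-|t-t'|/s}.$$

Its row sums are bounded, so $\|T_j^0\|\le C$. Its diagonal has period $s/2$, mean 1 and increments $O(1/s)$.

Let $i<j$. Summing over the periods of the diagonal of $T_i^0$, we see that the diagonal entries contribute $N+O(N2^{i-j})$ to $\operatorname{tr}(T_i^0T_j^0)$. The other entries contribute at most $CN\sum_{l\ge1}\exp(-2l\,2^{j-i})$. Therefore, for all $i,j$,

$$\big|\operatorname{tr}\big((T_i^0-I)(T_j^0-I)\big)\big|\le CN2^{-|i-j|},$$

and $\|\frac1K\sum_jT_j^0-I\|_2^2=O(N/K)$.

A summation by parts gives $\|h\|^2=1+O(1/(s|\sin\xi|))$. We define $\mathcal F_j$ by keeping the vectors with $|\sin\xi|\ge s^{-1/2}$ and normalizing them. The discarded part of $T_j^0$ is positive and bounded, and has a trace $o(N)$. Its squared Hilbert–Schmidt norm is thus $o(N)$. The normalization multiplies the remaining terms by factors that tend uniformly to 1, which changes the operator by $o(1)$ in norm. This proves (D2).

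*Condition (D3).* For $i\le j$, (25) gives

$$\mu_{ij}\le C\|\varphi_{2^i}\|_{\ell^1}\|\varphi_{2^j}\|_{\ell^\infty}\le C2^{(i-j)/2}.$$

*Admissibility.* For $g\in\mathcal F$ with parameters $(p,\xi)$ and a test symbol $\chi$, let $\chi_g=\chi(p/N,\xi)$. A fixed translation changes $\varphi_s$ by $O(1/s)$ in norm. The window is concentrated on an interval of size $o(N)$, and

$$\sum_lr_l(u)\cos(\xi(t-l)+\phi)=\chi(u,\xi)\cos(\xi t+\phi).$$

Hence $\|A_\chi g-\chi_gg\|\to0$, uniformly for $p/N$ in a compact subset of $(0,1)$. Under $\operatorname{Av}$, the pair $(p/N,\xi)$ becomes uniformly distributed, so

$$\operatorname{Av}\|A_\chi g-\chi_gg\|^2\to0. \tag{27}$$

For any matrix $A$, $\operatorname{Av}\|Ag\|^2\le\|T\|\,\|A\|_2^2/N$. If $\chi$ satisfies (18), it follows that

$$\limsup\operatorname{Av}\|\Sigma g-\chi_gg\|^2\le C\epsilon.$$

Since $\epsilon$ is arbitrary, this proves (6).

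Let $F$ be a bounded Lipschitz function and $\chi'$ another test symbol. The spectral theorem gives $\|F(\Sigma)g-F(\chi_g)g\|\le C\|\Sigma g-\chi_gg\|$. With (3) and (27),

$$\frac1N\operatorname{tr}\big(A_{\chi'}F(\Sigma)\big)=\operatorname{Av}\big[\chi'_gF(\chi_g)\big]+O(\sqrt\epsilon)+o(1).$$

Letting $N\to\infty$ and then $\epsilon\to0$, we obtain

$$\frac1N\operatorname{tr}\big(A_{\chi'}F(\Sigma)\big)\longrightarrow\iint\chi'F(S). \tag{28}$$

For $\chi'=1$, this shows that $\nu$ exists and is the distribution of $S$. Hence $Z$ is admissible.

Finally, $\sum_t\int\chi(t/N,\omega)Vg(t,\omega)\,d\omega=\langle A_\chi g,g\rangle$. Equation (19) follows from Theorem 3 and (28), with $F(\sigma)=(\sigma-\theta(\rho))_+$ on an interval containing all eigenvalues. □

## Appendix E: *Proof of Theorem 5*

We take for cells the single atoms, and for $\mathcal F_j$ the basis of depth $j$. Conditions (D1) and (D2) are immediate, since $T_j=I$. Let us prove (D3).

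The filters $h_0,h_1$ define isometries of $\ell^2(\mathbb Z)$ with orthogonal ranges,

$$H_ev(t)=\sum_uh_e(t-2u)v(u),\qquad e\in\{0,1\}.$$

The atoms of depth $j$ are the periodized images of Diracs by products of $j$ such isometries. The inner product of two atoms of depths $i$ and $i+m$ is therefore either zero, or an entry of a periodization of $H^*\delta_t$, where $H$ is a product of $m$ isometries.

Let $\ell$ bound the support diameters of the filters. Each $H_e^*$ preserves the class of sequences whose support has a diameter at most $\ell$. On the other hand, $H_e$ transforms a finite support of diameter $x$ into one of diameter at least $2x+1$.

Fix $m_0$ with $2^{m_0}-1>\ell$, and let $H$ be a product of $m_0$ isometries. No non-zero $v$ in this class satisfies $v=HH^*v$, so $\|H^*v\|<\|v\|$. Up to translations by multiples of $2^{m_0}$, the unit vectors of the class form a compact set. Hence $\|H^*v\|\le\kappa\|v\|$ for some $\kappa<1$ that depends only upon the filters. Iterating gives

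$$\mu_{ij}\le\sqrt{\ell+1}\;\kappa^{\lfloor|i-j|/m_0\rfloor},$$

which proves (D3).

For the last assertion, fix $\epsilon>0$ and a power of two $q>4/\epsilon$. A pruned tree has at most $2^{N/q}$ possible truncations at the depth $\log_2(N/q)$. Given this truncation, each vector of the basis belongs to the basis of the truncated tree or to one of the $\log_2q$ deeper levels. This leaves at most $N(1+\log_2q)$ candidates.

For $n=o(N)$, there are thus at most $e^{N/q+o(N)}$ subspaces spanned by $n$ vectors of a wavepacket basis. The energy of $W$ in one of them is a chi-square variable, which exceeds $\epsilon N$ with probability at most $2^{n/2}e^{-\epsilon N/4}$. A union bound finishes the proof. □
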